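# A Spectral Condition for Weak Rigidity of Non-generic Frameworks in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak rigidity determines a framework by the inner products of the relative displacements at each agent. Jing, Zhang, Lee and Wang showed that connectivity and local non-collinearity guarantee infinitesimal weak rigidity in the plane, and that this fails in $\mathbb R^3$. This paper gives a condition of the same kind in every dimension $d$. Let $\lambda$ be the largest modulus of a nontrivial eigenvalue of the random walk on the graph, and let $\theta$ be the largest fraction of one agent's neighbors that lie on a hyperplane. If $\theta+(d+2)\lambda^2<1$, then the framework is infinitesimally weakly rigid, and the inner products determine its shape among configurations of all dimensions. No genericity is assumed. The condition is not necessary for an individual framework, but as a condition on $(\lambda,\theta)$ it is asymptotically optimal as $d\to\infty$. As an application, every non-bipartite Ramanujan graph of degree at least $5d+8$ is infinitesimally and globally weakly rigid at every configuration in general position in $\mathbb R^d$.

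## 1. Introduction

A formation controller can stabilize a shape only if the quantities it regulates determine that shape. Jing, Zhang, Lee and Wang [1] proposed to regulate the inner products of the displacements from an agent to its neighbors; see also [2]. Their main graphical result is planar. Suppose that adjacent agents have distinct positions, the graph is connected, and no agent of degree at least two has all its edges collinear. Then the framework is infinitesimally weakly rigid. The test applies to the given configuration, which matters because target formations are usually symmetric rather than generic. It is also shown in [1] that the test fails in $\mathbb R^3$.

In higher dimensions, most of what is known concerns generic configurations. Weak rigidity of a graph amounts to distance rigidity of its square. The generic case in $\mathbb R^3$ is therefore settled by the molecular theorem [3, 4], and generic rigidity in $\mathbb R^3$ has recently been characterized for all graphs [5]. For arbitrary $d$, generic frameworks on squares of $(d+1)$-connected graphs are universally rigid [6]. Generic rigidity also follows from $d(d+1)$-connectivity [7] and from suitable expansion [8]. These theorems leave an exceptional set of configurations, so they do not certify a prescribed non-generic target.

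Results valid at every configuration in general position are available for graphs built up from cliques, such as lateration graphs [9] and weakly saturated graphs (see [10]). On the line, random regular graphs of large degree are globally rigid at every injective configuration [11]. To the best of our knowledge, no expansion condition of this kind was known in $\mathbb R^d$ for $d\ge3$.

This paper extends the planar test by measuring its two hypotheses. Connectivity is measured by an eigenvalue $\lambda$, and local flatness by a fraction $\theta$. The results are as follows.

(i) In every dimension, $\theta+(d+2)\lambda^2<1$ implies infinitesimal weak rigidity. It also implies universal weak rigidity, a conclusion that the planar test does not give (Theorem 3.3).

(ii) As $d\to\infty$, non-rigid frameworks approach every point of the boundary $\theta+(d+2)\lambda^2=1$ (Theorem 5.1).

(iii) If only edge lengths are constrained, then $\theta+(2d+3)\lambda<1$ suffices (Theorem 3.5), and the order $1/d$ cannot be improved (Remark 4). Inner products thus raise the admissible eigenvalue from order $1/d$ to order $1/\sqrt d$.

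(iv) Near-Ramanujan graphs of degree at least $5d+8$ satisfy the test at all configurations in general position. From degree $5d+9$ on, they satisfy it throughout almost every straight-line motion (Theorem 4.1).

We do not obtain a necessary and sufficient test for individual frameworks. For infinitesimal weak rigidity in the plane, the hypotheses of [1] remain weaker than ours.

The proof rescales a matrix until its diagonal weights are balanced, and then applies a spectral estimate. Rescaling before a spectral estimate is an idea we take from Forster [12]. Expanders were used for the completion of matrices that are already balanced, in the sense of being incoherent or of bounded factorization norm, in [13, 14]. The version needed here (Lemma 3.1) has no such assumption and allows unbounded rank.

Section 2 collects definitions and elementary facts. Section 3 proves the spectral condition, and Section 4 applies it to formations. Section 5 constructs the extremal example, and Section 6 concludes.

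*Notations:* $\mathcal G=(\mathcal V,\mathcal E)$ is a finite simple graph with $n$ vertices. The neighbor set of $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. A framework $(\mathcal G,p)$ assigns a point $p_i\in\mathbb R^d$ to each vertex, and $e_{ij}=p_i-p_j$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the sum of the singular values. Hyperplanes are affine. A vertex set is *spanning* if its points lie on no hyperplane of $\mathbb R^d$.

## 2. Preliminaries

### 2.1. Weak rigidity

The constraints are the inner products $e_{ij}^Te_{ik}$ with $j,k\in\mathcal N_i$, where $j=k$ is allowed. Since
$$2e_{ij}^Te_{ik}=\|e_{ij}\|^2+\|e_{ik}\|^2-\|e_{jk}\|^2,$$
they are linearly equivalent to the squared distances inside the sets $\bar{\mathcal N}_i$.

We treat finite and infinitesimal changes together. A *perturbation* of $p$ is either a configuration $q$ in some $\mathbb R^{d'}\supseteq\mathbb R^d$, or an assignment of velocities $v_i\in\mathbb R^d$. Its *strain matrix* is, respectively,
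$$M_{jk}=\tfrac12\big(\|q_j-q_k\|^2-\|p_j-p_k\|^2\big)\qquad\text{or}\qquad M_{jk}=(p_j-p_k)^T(v_j-v_k).$$
It is *admissible* if $M_{jk}=0$ whenever $j,k\in\bar{\mathcal N}_i$ for some $i$. It is *trivial* if $q$ is congruent to $p$, or, respectively, if $v_i=Ap_i+b$ for all $i$ with $A+A^T=0$.

**Definition 2.1.** The framework $(\mathcal G,p)$ is *infinitesimally weakly rigid* if every admissible $v$ is trivial. It is *globally weakly rigid* if every admissible $q$ in $\mathbb R^d$ is trivial, and *universally weakly rigid* if this holds in every $\mathbb R^{d'}$.

The first two notions are those of [1] for the full constraint set. To *normalize* a perturbation means to apply an isometry to $q$, or to subtract a trivial velocity from $v$. This does not change $M$. A vertex $j$ is *fixed* if $q_j=p_j$, or, respectively, if $v_j=0$.

**Lemma 2.2.** *Every perturbation has the following properties.*

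*(i) Each principal submatrix of $M$ has at most $d+1$ positive eigenvalues.*

*(ii) If $J$ is a spanning set of fixed vertices and $M_{jk}=0$ for all $j\in J$, then $k$ is fixed.*

*(iii) If $S$ is spanning and $M$ vanishes on $S\times S$, then after normalization every vertex of $S$ is fixed.*

*Proof.* (i) Put $a_j=(\|q_j\|^2-\|p_j\|^2)/2$. Then
$$M_{jk}=\Big(p_j^Tp_k+\tfrac12(1+a_j)(1+a_k)\Big)-\Big(q_j^Tq_k+\tfrac12(1-a_j)(1-a_k)\Big).$$
Both brackets define positive semidefinite matrices, and the first has rank at most $d+1$. For a velocity $v$, the matrix $2M$ is the strain matrix of $p+v$ relative to the configuration $p-v$ in $\mathbb R^d$, so the same bound holds.

(ii) Write $q_k=(q',q'')$ with $q'\in\mathbb R^d$. Subtract the equations $\|q'-p_j\|^2+\|q''\|^2=\|p_k-p_j\|^2$, $j\in J$, from one another. This shows that $q'-p_k$ is orthogonal to all differences of points of $J$. Hence $q'=p_k$, and then $q''=0$. For a velocity, $v_k$ is orthogonal to all $p_k-p_j$ with $j\in J$, so $v_k=0$.

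(iii) Point sets with equal pairwise distances differ by an isometry. For a velocity, choose $d+1$ affinely independent points in $S$. A nondegenerate simplex is infinitesimally rigid, so these can be made fixed, and (ii) applies to the rest of $S$. ∎

### 2.2. Expansion and local flatness

A *weighting* of $\mathcal G$ is a symmetric nonnegative matrix $w$ with $\sum_{i,j}w_{ij}=1$, such that $w_{ij}=0$ unless $j\in\bar{\mathcal N}_i$. Put
$$\pi_i=\sum_jw_{ij},\qquad \mathcal U=\{i:\pi_i>0\},\qquad P_{ij}=w_{ij}/\pi_i\quad(i,j\in\mathcal U).$$
We call $\mathcal U$ the *support*. For scalar- or matrix-valued functions on $\mathcal U$, write $\mathbb Ef=\sum_i\pi_if_i$ and $(Pf)_i=\sum_jP_{ij}f_j$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. The operator $P$ is self-adjoint, and $\mathbb E\,Pf=\mathbb Ef$.

Let $\lambda$ be the norm of $P$ on the scalar functions of mean zero. Applying this definition entry by entry gives
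$$\mathbb E\|Pf\|^2\le\|\mathbb Ef\|^2+\lambda^2\,\mathbb E\|f\|^2,\qquad \big|\langle f,Pf\rangle-\|\mathbb Ef\|^2\big|\le\lambda\,\mathbb E\|f\|^2. \tag{2.1}$$
The *local flatness* of $p$ is
$$\theta=\max_{i\in\mathcal U}\ \max_{H}\sum_{j\in\mathcal U:\ p_j\in H}P_{ij},$$
where $H$ ranges over hyperplanes. Averaging over $i$ shows that
$$\text{every }S\subseteq\mathcal U\text{ with }\pi(S)>\theta\text{ is spanning.} \tag{2.2}$$

The *uniform weighting* gives all edges equal weight and has zero diagonal. It yields the quantities in the abstract. If instead all edges and all diagonal entries have positive weight, then $\lambda<1$ says that $\mathcal G$ is connected, and $\theta<1$ says that the edges at each vertex span $\mathbb R^d$. For planar frameworks without leaves, these are the two hypotheses of [1].

## 3. A spectral condition for weak rigidity

We first show that an admissible strain matrix vanishes on a large set of vertices. Local non-flatness then spreads this conclusion to all vertices.

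### 3.1. Balancing the strain matrix

**Lemma 3.1.** *Let $M$ be a real symmetric matrix indexed by $\mathcal U$, with zero diagonal and at most $r$ positive eigenvalues. There exist a set $S\subseteq\mathcal U$, numbers $c_i>0$, and vectors $x_i\in\mathbb R^r$, $y_i\in\mathbb R^{|\mathcal U|}$ such that*

*(a) $x_i^Tx_j-y_i^Ty_j=c_ic_jM_{ij}$ for all $i,j$;*

*(b) $\sum_i\pi_i\,y_ix_i^T=0$;*

*(c) $\rho_i:=\|x_i\|^2=\|y_i\|^2\le1$, with equality for $i\notin S$;*

*(d) $M$ vanishes on $S\times S$.*

*Proof.* Choose $t>0$ so that $t^2|M_{ij}|>2$ for every nonzero entry of $M$. For $c\in(0,t]^{\mathcal U}$, define
$$B(c)=\big(\sqrt{\pi_i\pi_j}\,c_ic_jM_{ij}\big)_{i,j},\qquad \Phi(c)=\|B(c)\|_*-4\sum_i\pi_i\log c_i .$$
The function $\Phi$ is continuous and tends to $+\infty$ as $\min_ic_i\to0$. Let $c$ be a minimizer.

By Sylvester's law of inertia, $B(c)$ has at most $r$ positive eigenvalues. Its spectral decomposition gives
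$$B(c)=XX^T-YY^T,\qquad Y^TX=0,\qquad \|B(c)\|_*=\|X\|^2+\|Y\|^2,$$
where $X$ and $Y$ are padded with zeros to have $r$ and $|\mathcal U|$ columns. Write their $i$th rows as $\sqrt{\pi_i}\,x_i^T$ and $\sqrt{\pi_i}\,y_i^T$. Then (a) and (b) hold, and $M_{ii}=0$ gives $\|x_i\|=\|y_i\|$.

Now replace a single $c_i$ by $sc_i$. The new matrix is $X_sX_s^T-Y_sY_s^T$, where the $i$th rows of $X$ and $Y$ have been multiplied by $s$. Its norm $\|\cdot\|_*$ is at most $\|X_s\|^2+\|Y_s\|^2$. By minimality,
$$2\rho_i(s^2-1)-4\log s\ge0\qquad\text{for }0<s\le t/c_i .$$
The left side vanishes at $s=1$, where its derivative is $4(\rho_i-1)$. Thus $\rho_i\le1$ for all $i$, and $\rho_i=1$ when $c_i<t$. This proves (c) for $S=\{i:c_i=t\}$.

For $i,j\in S$, (a) and (c) give $t^2|M_{ij}|\le2$. By the choice of $t$, $M_{ij}=0$. ∎

**Lemma 3.2.** *Let $M$ and $S$ be as in Lemma 3.1, with $r\ge1$.*

*(i) If $M_{jk}=0$ whenever $P_{ij}P_{ik}>0$ for some $i$, then $\pi(\mathcal U\setminus S)\le r\lambda^2$.*

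*(ii) If $M_{ij}=0$ whenever $P_{ij}>0$, then $\pi(\mathcal U\setminus S)\le2r\lambda$.*

*Proof.* Put $F_j=y_jx_j^T$ and $Q_j=x_jx_j^T$. By Lemma 3.1,
$$\mathbb EF=0,\qquad \|F_j\|=\|Q_j\|=\operatorname{tr}Q_j=\rho_j,\qquad \mathbb E\rho^2\le\mathbb E\rho,\qquad \pi(\mathcal U\setminus S)\le\mathbb E\rho .$$
It remains to bound $\mathbb E\rho$. We use the inequality $(\operatorname{tr}A)^2\le r\|A\|^2$ for $r\times r$ matrices.

(i) By (a), $x_j^Tx_k=y_j^Ty_k$ whenever $P_{ij}P_{ik}>0$. Therefore
$$\|(PF)_i\|^2=\sum_{j,k}P_{ij}P_{ik}\,(x_j^Tx_k)(y_j^Ty_k)=\|(PQ)_i\|^2\ge\frac{(P\rho)_i^2}{r}.$$
Averaging over $i$ and using (2.1), we obtain
$$(\mathbb E\rho)^2\le\mathbb E(P\rho)^2\le r\,\mathbb E\|PF\|^2\le r\lambda^2\,\mathbb E\rho^2\le r\lambda^2\,\mathbb E\rho .$$

(ii) Now (a) gives $\langle Q,PQ\rangle=\langle F,PF\rangle$. By (2.1),
$$\frac{(\mathbb E\rho)^2}{r}\le\|\mathbb EQ\|^2\le\langle F,PF\rangle+\lambda\,\mathbb E\rho^2\le2\lambda\,\mathbb E\rho .\qquad∎$$

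### 3.2. The main theorem

A vertex set is *dominating* if every vertex belongs to it or is adjacent to it.

**Theorem 3.3.** *Let $(\mathcal G,p)$ be any framework in $\mathbb R^d$, $d\ge1$. Suppose that some weighting with dominating support satisfies*
$$\theta+(d+2)\lambda^2<1. \tag{3.1}$$
*Then $(\mathcal G,p)$ is infinitesimally and universally weakly rigid.*

*Proof.* Take an admissible perturbation. By Lemmas 2.2(i) and 3.2(i), its strain matrix vanishes on $S\times S$ for some $S\subseteq\mathcal U$ with
$$\pi(S)\ge1-(d+1)\lambda^2>\theta .$$
By (2.2), $S$ is spanning. We normalize so that all its vertices are fixed.

Let $T$ be the set of vertices of $\mathcal U$ that are not fixed. Put $\tau=\pi(T)$ and $f=P\mathbf 1_T$. Then $\tau\le(d+1)\lambda^2$.

Suppose that $f_i<1-\theta$. Then the fixed vertices of $\bar{\mathcal N}_i$ have weight greater than $\theta$ in row $i$ of $P$, so they form a spanning set. By admissibility and Lemma 2.2(ii), all of $\bar{\mathcal N}_i$ is fixed, and in particular $f_i=0$.

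Thus every $f_i$ is either $0$ or at least $1-\theta$. By (2.1),
$$(1-\theta)\tau=(1-\theta)\,\mathbb Ef\le\mathbb Ef^2\le\tau^2+\lambda^2\tau\le(d+2)\lambda^2\tau .$$
Condition (3.1) forces $\tau=0$. Hence $f=0$, and the preceding paragraph shows that $\bar{\mathcal N}_i$ is fixed for every $i\in\mathcal U$. Since $\mathcal U$ is dominating, the perturbation is trivial. ∎

The whole graph need not be an expander. It is enough to cover it by expanding pieces that overlap in single vertices.

**Corollary 3.4.** *Let weightings with supports $\mathcal U_1,\dots,\mathcal U_s$ each satisfy (3.1). Suppose that each support after the first meets an earlier one, and that their union is dominating. Then the conclusions of Theorem 3.3 hold.*

*Proof.* The proof above shows that an admissible strain matrix vanishes on $A_l\times A_l$, where $A_l=\bigcup_{i\in\mathcal U_l}\bar{\mathcal N}_i$. Normalize so that $A_1$ is fixed. Each later $A_l$ shares some set $\bar{\mathcal N}_i$, $i\in\mathcal U_l$, with an earlier one, and this set is spanning because $\theta<1$. Lemma 2.2(ii) and induction show that every $A_l$ is fixed. ∎

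**Remark 1.** For $d\ge3$, no amount of vertex connectivity can replace the eigenvalue. Join two large cliques by $k$ disjoint edges. Place the $2k$ endpoints at distinct points of one line, and place the other vertices generically. The graph is $k$-connected, and $\theta\to0$ for the uniform weighting as the cliques grow. Yet one clique can rotate about the line.

**Remark 2.** The planar condition is also stated to be necessary in [1]. That direction needs a qualification. Consider the four-cycle through $(0,0),(1,0),(2,0),(1,1)$. Its edges at the second vertex are collinear. However, every pair of vertices lies in some $\bar{\mathcal N}_i$, so it is infinitesimally weakly rigid by Lemma 2.2(iii).

### 3.3. Comparison with distance rigidity

In distance rigidity, a perturbation is admissible as soon as $M$ vanishes on the edges.

**Theorem 3.5.** *Let $(\mathcal G,p)$ be any framework in $\mathbb R^d$. If a weighting with support $\mathcal V$ satisfies $\theta+(2d+3)\lambda<1$, then $(\mathcal G,p)$ is infinitesimally and universally rigid with respect to its edge lengths.*

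*Proof.* Lemma 3.2(ii) gives a set $S$ with $\pi(S)\ge1-(2d+2)\lambda>\theta$. Normalize and define $T,\tau,f$ as before. By Lemma 2.2(ii), $f_i\ge1-\theta$ for every $i\in T$. Hence
$$(1-\theta)\tau\le\langle\mathbf 1_T,P\mathbf 1_T\rangle\le\tau^2+\lambda\tau\le(2d+3)\lambda\tau ,$$
so $\tau=0$. ∎

## 4. Application to formation control

Theorem 3.3 allows the formation graph to be chosen before the target shape is known. Call a $k$-regular graph *near-Ramanujan* if all its adjacency eigenvalues, except one copy of $k$, have modulus less than $2\sqrt k$. Non-bipartite Ramanujan graphs have this property. For fixed $k\ge3$, so does a random $k$-regular graph with probability tending to one. Indeed, Friedman's theorem [15] bounds these eigenvalues by $2\sqrt{k-1}+\varepsilon$ for any fixed $\varepsilon>0$.

**Theorem 4.1.** *Let $\mathcal G$ be a $k$-regular near-Ramanujan graph. Then $(\mathcal G,p)$ is infinitesimally and universally weakly rigid in $\mathbb R^d$ in each of the following cases.*

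*(i) No hyperplane contains more than $k-4d-8$ neighbors of any one agent.*

*(ii) $k\ge5d+8$, and $p$ is in general position.*

*(iii) $k\ge5d+9$, and $p$ is any point of the segment from $p^0$ to $p^1$, where $(p^0,p^1)$ lies outside a fixed set of measure zero in $\mathbb R^{2nd}$.*

*Proof.* (i) The uniform weighting has $\lambda^2<4/k$ and $\theta\le1-4(d+2)/k$, so (3.1) holds.

(ii) A hyperplane contains at most $d$ agents, so (i) applies.

(iii) Let $Z$ be the algebraic set of configurations in which some $d+2$ agents lie on a hyperplane. Outside $Z$, (i) applies. Such a set of $d+2$ points depends on at most $d+(d+2)(d-1)=d(d+2)-2$ parameters, so $\dim Z\le nd-2$. The triples $(p^0,p^1,t)$ with $t\in[0,1]$ and $(1-t)p^0+tp^1\in Z$ therefore form a semialgebraic set of dimension at most $2nd-1$. Its projection to $\mathbb R^{2nd}$ has measure zero. ∎

**Remark 3.** Part (iii) bears on the question, raised in [1], of preserving weak rigidity while the agents move. Universal weak rigidity also gives a convex description of the target. The Gram matrix of the centered configuration is the only positive semidefinite $X$ with $X\mathbf 1=0$ and
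$$X_{ii}-X_{ij}-X_{ik}+X_{jk}=e_{ij}^Te_{ik}\qquad(j,k\in\mathcal N_i),$$
because any such $X$ is the Gram matrix of a centered admissible configuration.

## 5. An extremal example

This section shows that both terms of (3.1) have asymptotically the right coefficients.

**Theorem 5.1.** *Fix $\theta_0\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $d$, there is a framework in $\mathbb R^d$, with pairwise distinct points, that is not infinitesimally weakly rigid and whose uniform weighting satisfies*
$$\theta\le\theta_0+\varepsilon,\qquad (d+2)\lambda^2\le1-\theta_0+\varepsilon .$$
*Its graph is connected, and carries another configuration with the same bounds that is not globally weakly rigid.*

The configurations constructed below are not in general position. Thus Theorem 5.1 does not assert that the degree in Theorem 4.1(ii) is optimal.

### 5.1. A weighted model

Fix an odd integer $m\ge3$ with $2/m<\varepsilon$. Put $h=\lfloor(d-1)/2\rfloor$ and identify $\mathbb R^{2h}$ with $\mathbb C^h$. Throughout, $h$ is large, and constants in $O(\cdot)$ depend only on $m$.

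Let $C\subset\mathbb C^h$ be the group, under coordinatewise multiplication, of vectors whose entries are $m$th roots of unity. Let $W$ be the group of maps that permute the coordinates and conjugate an even number of them. The maps $u\mapsto c\cdot\sigma(u)$, with $c\in C$ and $\sigma\in W$, form a finite subgroup $\Gamma$ of $SO(2h)$. Stabilizers are denoted by subscripts. Let $\xi$ be the probability measure that has mass $\theta_0$ at $0$ and is otherwise uniform on $C$.

The vertices are the pairs $(u,g)\in(C\cup\{0\})\times\Gamma$. Draw $u,u'$ from $\xi$ and $g$ uniformly from $\Gamma$, all independently. Then draw $g'$ uniformly from the coset $g(\Gamma_u\cap\Gamma_{u'})$. The law $w$ of the pair $\big((u,g),(u',g')\big)$ is symmetric. Join two distinct vertices when their weight is positive.

Define two configurations by
$$a_{(u,g)}=u,\qquad b_{(u,g)}=gu .$$
Since $g'u'=gu'$, we have
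$$b_j=g\,a_j\quad\text{for all }j\in\bar{\mathcal N}_{(u,g)}. \tag{5.1}$$
Thus $b$ is an admissible perturbation of $a$. It is nontrivial, because some vertices coincide in $a$ but not in $b$.

A hyperplane contains at most a fraction $2/m$ of $C$. To see this, choose a complex coordinate that occurs in its equation and fix all the others; a line meets a circle at most twice. Hence every hyperplane has $\xi$-measure at most $\theta_0+2/m$.

### 5.2. The spectrum of the model

**Lemma 5.2.** *Let $Y$ be a nontrivial irreducible complex representation of $W$, and let $c\in C$. The space of $W_c$-invariant vectors has dimension at most $O(1/h)\dim Y$.*

*Proof.* Partition $\{1,\dots,h\}$ into at most $m$ blocks according to the value of $\{c_l,\bar c_l\}$. Each transposition within a block lifts to $W_c$, after conjugating both coordinates if necessary. So the image of $W_c$ in the symmetric group $\mathfrak S_h$ is the Young subgroup of this partition. Let $W_0$ be the abelian normal subgroup of $W$ consisting of pure conjugations.

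*Case 1: $W_0$ acts nontrivially on $Y$.* The characters of $W_0$ correspond to subsets of $\{1,\dots,h\}$ up to complementation. By irreducibility, $W$ permutes the nonzero $W_0$-isotypic components of $Y$ transitively. They therefore have equal dimension and correspond to the subsets of one size $r$, with $1\le r\le h/2$.

There are at least $\frac12\binom hr$ components, and $W_c$ has at most $(r+1)^m$ orbits on them. An invariant vector is determined by one component from each orbit. The ratio of dimensions is thus at most $2(r+1)^m/\binom hr$. This is at most $2(m+1)^m/h$ if $r\le m$, and at most $2(h+1)^m/\binom h{m+1}$ otherwise. Both bounds are $O(1/h)$.

*Case 2: $W_0$ acts trivially.* Then $Y$ is the representation of $\mathfrak S_h$ indexed by a partition $\nu\ne(h)$, and $\dim Y$ counts the standard tableaux of shape $\nu$. By Young's rule [16], the dimension of the invariants counts the semistandard tableaux of shape $\nu$ whose content is given by the block sizes.

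This count is zero unless $\nu$ has at most $m$ rows, in which case $\nu_1\ge h/m$. Such a tableau is determined by the multiplicities of its entries in each row below the first. Hence there are at most $(h-\nu_1+1)^{m^2}$ of them.

For $1\le l\le\nu_2$, every standard tableau of shape $(\nu_1,l)$ extends to one of shape $\nu$. By the hook length formula,
$$\dim Y\ge\frac{\nu_1-l+1}{\nu_1+1}\binom{\nu_1+l}{l}.$$
If $\nu_2\le m^2$, the invariants have bounded dimension, and $l=1$ gives $\dim Y\ge h/m$. Otherwise $l=m^2+1$ gives a lower bound of order $h^{m^2+1}$, while the invariants have dimension at most $(h+1)^{m^2}$. ∎

**Lemma 5.3.** *The weighting $w$ has $\lambda\le\sqrt\beta+O(1/h)$, where $\beta=(1-\theta_0)/(2h)$.*

*Proof.* Put $z=(u,gu)$ and $z'=(u',gu')=(u',g'u')$. Norms in this proof are $L^2$ norms of random variables.

*Step 1.* We show that for all $\phi(z)$ and $\psi(g)$ of mean zero,
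$$\|\mathbb E[\phi\mid g]\|^2\le\beta\|\phi\|^2,\qquad \|\mathbb E[\psi\mid z]\|^2\le\beta\|\psi\|^2. \tag{5.2}$$
The two conditional expectations are adjoint operators, so the inequalities are equivalent. When $u=0$, we have $\mathbb E[\psi\mid z]=0$. It therefore suffices to prove either inequality with $u,u'$ uniform on $C$ and with constant $1/(2h)$.

In that case, let $\sigma$ be the $W$-part of $g$, and let $c=u'/u$. Then $z$, $c$, $\sigma$ are independent and uniform on $C\times C$, $C$, $W$, and $z'=z\cdot(c,\sigma(c))$. So
$$\|\mathbb E[\phi\mid g]\|^2=\mathbb E\,\phi(z)\overline{\phi(z')}$$
is the quadratic form of a convolution on $C\times C$. Its eigenvalue at a nontrivial character $(\chi,\chi')$ is the probability that $\chi'\circ\sigma=\bar\chi$. This is zero if $\chi'=1$. Otherwise it is at most the reciprocal of the size of the $W$-orbit of $\chi'$.

View $\chi'$ as a vector in $\mathbb Z_m^h$ with $r\ge1$ nonzero entries. Since $m$ is odd, its orbit has at least $2^r\binom hr$ elements if $r<h$, and at least $2^{h-1}$ if $r=h$. Both are at least $2h$ for $h\ge4$. This proves (5.2).

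*Step 2.* We show that if $f_1(u,g)$ satisfies $\mathbb E[f_1\mid z]=0$, then
$$\|\mathbb E[f_1\mid z,z']\|^2\le O(1/h)\,\|f_1\|^2. \tag{5.3}$$
Condition on $z$. Then $g$ is uniform on a coset of $\Gamma_u$, and $f_1$ becomes a function $\psi$ of mean zero on $\Gamma_u$. The variable $u'$ is independent of $g$. Given $u'$, conditioning further on $z'$ averages $\psi$ over the cosets of $\Gamma_u\cap\Gamma_{u'}$.

If $u=0$, the required bound is the second inequality in (5.2). If $u\ne0$ and $u'=0$, the average is zero. If $u,u'\ne0$, identify $\Gamma_u$ with $W$. The subgroup becomes $W_c$, where $c=u'/u$ is uniform on $C$.

Let $\Pi_c$ be the orthogonal projection that averages over $W_c$. The mean square to be bounded is $\langle\psi,(\mathbb E_c\Pi_c)\psi\rangle$. The law of $W_c$ is invariant under conjugation in $W$. By Schur's lemma, $\mathbb E_c\Pi_c$ acts on an irreducible representation $Y$ as a scalar. Taking traces shows that this scalar is $\mathbb E_c\dim Y^{W_c}/\dim Y$. Since $\psi$ has no trivial component, Lemma 5.2 gives (5.3).

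*Step 3.* Let $f$ be a real function of mean zero on the vertices. Write $f=f_0+f_1$ with $f_0=\mathbb E[f\mid z]$. We have $Pf_0=\mathbb E[f_0\mid g]$, so
$$\langle f_0,Pf_0\rangle=\|Pf_0\|^2\le\beta\|f_0\|^2 .$$
Given $(z,z')$, the elements $g$ and $g'$ are independent. By symmetry, the Cauchy–Schwarz inequality and (5.3), $|\langle f_1,Pf_1\rangle|\le O(1/h)\|f_1\|^2$. Since $\|f\|^2=\|f_0\|^2+\|f_1\|^2$, we obtain
$$|\langle f,Pf\rangle|\le2\sqrt\beta\,\|f_0\|\|f_1\|+O(1/h)\|f\|^2\le\big(\sqrt\beta+O(1/h)\big)\|f\|^2 .\qquad∎$$

### 5.3. Passing to an unweighted graph

*Proof of Theorem 5.1.* Since $(d+2)/(2h)\to1$, Lemma 5.3 gives $(d+2)\lambda^2<1-\theta_0+\varepsilon$ and $\lambda<1$ for the weighted model when $d$ is large. Fix such a $d$.

Replace each vertex by $N$ copies. Join two distinct copies of vertices $i$ and $j$ independently with probability $w_{ij}$. As $N\to\infty$, the following hold with probability tending to one.

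- By Hoeffding's inequality and a union bound, every copy of $i$ has $Nw_{ij}+o(N)$ neighbors among the copies of $j$.
- The adjacency matrix $A$ differs from its expectation by $o(N)$ in operator norm, because $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(N^3)$.

The degree-normalized adjacency matrix is then within $o(1)$, in operator norm, of
$$\big(w_{ij}/\sqrt{\pi_i\pi_j}\big)_{i,j}\otimes N^{-1}\mathbf 1\mathbf 1^T .$$
By Weyl's inequality, the uniform weighting satisfies the required bound on $\lambda$ for large $N$, and the graph is connected.

Give each copy the values $a$ and $b$ of its original. Choose a different real number $t_j$ for each new vertex $j$. Put $s_j=t_j$ if $d=2h+1$, and $s_j=(t_j,t_j^2)$ if $d=2h+2$. By (5.1), $(b,s)$ is a nontrivial admissible perturbation of $(a,s)$ in $\mathbb R^d$. So the framework with configuration $(a,s)$ is not globally weakly rigid.

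We next bound its local flatness. A hyperplane whose equation does not involve $s$ contains at most a fraction $\theta_0+2/m+o(1)$ of any neighborhood, since the neighbors' values of $a$ have limiting law $\xi$. Any other hyperplane contains at most two vertices for each value of $a$, and hence a fraction $o(1)$. Thus $\theta\le\theta_0+\varepsilon$ for large $N$.

For the infinitesimal statement we use the classical averaging of two equivalent configurations. Choose $R\in SO(2h)$ such that $I+Rg$ is invertible for every $g\in\Gamma$. This is possible because each $\det(I+Rg)$ is a nonzero analytic function of $R$ on the connected group $SO(2h)$. Put
$$p_j=(a_j+Rb_j,\ s_j),\qquad v_j=(a_j-Rb_j,\ 0).$$
Then
$$(p_j-p_k)^T(v_j-v_k)=\|a_j-a_k\|^2-\|b_j-b_k\|^2 ,$$
so $v$ is admissible and nontrivial. By (5.1), on each closed neighborhood $p$ is an invertible linear image of $(a,s)$, so it has the same local flatness. In both configurations the points are distinct, because the $t_j$ are. ∎

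**Remark 4.** The same construction applies to distance rigidity. Take the values of $z$ as vertices and the law of $(z,z')$ as the weighting. Its operator is positive semidefinite, and (5.2) gives $\lambda\le\beta$. The two components of $z$ are non-congruent configurations with equal edge lengths, and given $z$, the point $u'$ has law $\xi$. For large $d$, the passage above yields frameworks with $\theta\le\theta_0+\varepsilon$ and $d\lambda\le1-\theta_0+\varepsilon$ that are not globally rigid. The coefficient of $\lambda$ in Theorem 3.5 is therefore optimal up to a factor $2+o(1)$.

## 6. Conclusion

The planar test of [1] combines a property of the graph with a local property of the configuration. We proved that a test of this form, $\theta+(d+2)\lambda^2<1$, is sufficient in every dimension without genericity, and that it also gives universal weak rigidity. Among conditions on these two parameters, it is asymptotically optimal as the dimension grows. Two questions remain open: the exact admissible region for a fixed $d\ge3$, and the least degree at which random regular graphs are weakly rigid at every configuration in general position.
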